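# Entropic trajectory reconstruction beyond exact marginals: random rotations and the price of locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freulon, Georgakis and Panaretos reconstruct a process from Gaussian time marginals by gluing entropic optimal transport couplings with correlated references. We study this reconstruction when each of the $n+1$ marginals is estimated from its own sample of size $m$. For references of Brownian or smoother type, in any dimension $d\ge2$, it is consistent if and only if $m/\sqrt n\to\infty$. When $n/m^2$ has a finite positive limit, the marginals are recovered but all trajectories undergo a common Brownian rotation, whose covariance we give in closed form. When $n/m^2\to\infty$, this rotation is Haar distributed. We then ask whether the threshold can be lowered by choosing each reference coupling from the two samples it connects. In the plane, no orientation-preserving choice lowers it. In dimension $d\ge3$, we construct references for which $m\to\infty$ suffices, however fast $n$ grows.

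## 1 Introduction

**Background.** When measurements are destructive, a population is observed through independent samples taken at successive times, called snapshots. Optimal transport induces dynamics from such data by coupling consecutive marginals [12]. For centered Gaussian measures $\mu=N_d(A)$ and $\nu=N_d(B)$, Freulon, Georgakis and Panaretos [4] solve in closed form the problem
$$
\min_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|^2\,d\pi(x,y)+2\varepsilon\,\mathrm{KL}(\pi\,|\,N_{2d}(\Sigma)),\tag{1.1}
$$
where $\Pi(\mu,\nu)$ is the set of couplings and $\Sigma$ is a positive-definite reference covariance. This extends the case of a product reference [7]. Their Algorithm 1 glues the solutions for consecutive times into a Gaussian Markov chain. They emphasize its locality and its robustness to the time resolution, and they suggest replacing unknown covariances by estimators [4, Sec. 5.2].

**Estimated marginals.** This suggestion raises the question of the present paper. *How large must the snapshots be, relative to their number, for the glued chain to be correct, and can a better choice of reference couplings lower this requirement?*

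With $m$ observations per snapshot, each of the $n$ transitions carries an error of order $m^{-1/2}$. Adding these errors leads to the condition $m\gg n^2$, and treating them as independent leads to $m\gg n$. In fact the first-order errors cancel. What remains is a random rotation of size $1/m$ at each step, so the threshold is $m\asymp\sqrt n$.

Refinement of the grid with exact marginals is studied in [5] for a Hilbert-valued Ornstein–Uhlenbeck reference, and in [11] for Gaussian processes made Markov on a grid. Lavenant, Zhang, Kim and Schiebinger [10] obtain consistency from small snapshots with an estimator that fits all the marginals jointly, and is therefore not local. The closest stability result is that of Yao, Kim and Schiebinger [14], who bound the relative entropy between many-marginal Schrödinger bridges on the torus. Their bound involves the kinetic energy of the piecewise geodesic interpolation of the perturbed marginals. For independent sample covariances this energy is of order $n^2/m$, so estimates of that type do not reach our threshold.

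We rely on two known phenomena. First, composing Gaussian optimal maps around a loop produces a rotation [1], the real counterpart of Uhlmann's holonomy [13]. The effect of noise on holonomies has been studied in physics, for instance in [2]. Second, a rough noise of vanishing amplitude can generate a Brownian motion along Lie brackets, as Hairer [6, Thm. 1.2] shows for mollified fractional Brownian motion. We do not know of earlier work on either effect in estimation from snapshots.

**Outline and contributions.** Section 2 reduces the reconstruction to a product of random matrices. In Section 3 we find its limit for every value of $\lim n/m^2\in[0,\infty]$ (Theorem 3.1). In Section 4 each reference may depend on the two snapshots it connects. In the plane, we prove a lower bound of order $\min(1,\sqrt n/m)$ for all such rules that preserve orientation (Theorem 4.1). For $d\ge3$, we use the non-commutativity of $SO(d)$ to build a rule with error $O(m^{-1/3}+n^{-1})$ (Theorem 4.2). An appendix states the standard results used in the proofs.

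**Notation.** We write $S_d^{++}$ for the positive-definite $d\times d$ matrices and $\mathfrak{so}(d)$ for the antisymmetric ones. The Hilbert–Schmidt norm is $|\cdot|$, and $\|X\|_2:=(\mathbb E|X|^2)^{1/2}$. A contraction is a matrix with $\|R\|_{\rm op}\le1$, and it is strict if $\|R\|_{\rm op}<1$. For invertible $N$, $\operatorname{pol}(N):=N(N^TN)^{-1/2}$ is the orthogonal polar factor. Matrix products are ordered with indices increasing from left to right. Constants in $C$ and $O(\cdot)$ depend only on $d$ and on the quantities $L$ and $\kappa$ introduced below.

## 2 Statement of the problem and reduction to matrix products

### 2.1 Statement of the problem

For $L\ge2$, let $\mathcal A(L)$ be the set of $C^2$ curves $A:[0,1]\to S_d^{++}$ such that $A$, $A^{-1}$, $\dot A$ and $\ddot A$ have operator norm at most $L$. Set $h:=1/n$, $t_j:=jh$ and $A_j:=A(t_j)$. We observe independent snapshots $\mathbf X_0,\dots,\mathbf X_n$, where $\mathbf X_j$ consists of $m\ge d$ independent draws $X_{j,1},\dots,X_{j,m}$ from $N_d(A_j)$. The sample covariances are
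$$
\widehat A_j:=\frac1m\sum_{l=1}^mX_{j,l}X_{j,l}^T=A_j^{1/2}(I+E_j)A_j^{1/2},
$$
where the $E_j$ are i.i.d. centered symmetric matrices.

We solve (1.1) between $N_d(\widehat A_j)$ and $N_d(\widehat A_{j+1})$ with a reference $\Sigma_j$, and write the optimal cross-covariance as $\widehat A_j^{1/2}\widehat R_j\widehat A_{j+1}^{1/2}$. Given the data, the glued chain $\widehat Z$ is centered Gaussian. For $i\le k$,
$$
\operatorname{Cov}(\widehat Z_{t_i},\widehat Z_{t_k}\mid\text{data})=\widehat A_i^{1/2}\,\widehat R(t_i,t_k)\,\widehat A_k^{1/2},
\qquad\text{where}\quad
\widehat R(s,t):=\prod_{j=\lfloor ns\rfloor}^{\lfloor nt\rfloor-1}\widehat R_j .
$$
The outer factors are consistent as soon as $m\to\infty$. The finite-dimensional distributions of the reconstruction are therefore governed by $\widehat R(s,t)$.

### 2.2 The correlation matrix of an optimal coupling

As in [4], let $\Gamma_{12}$ be the upper-right block of $\Sigma^{-1}$, and let $M_\varepsilon:=I-\varepsilon\Gamma_{12}$. For $A,B\in S_d^{++}$, introduce the polar decomposition
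$$
A^{1/2}B^{1/2}=U(A,B)\,H(A,B).
$$
Both factors are smooth in $(A,B)$. Moreover $U(A,B)\in SO(d)$, $U(B,A)=U(A,B)^T$, $U(A,A)=I$ and $H(A,A)=A$. The next lemma restates results of [4]; see also [5, Rem. 2.5 and Sec. 3].

**Lemma 2.1.** *Let $A^{1/2}RB^{1/2}$ be the cross-covariance of the solution of (1.1).*

(a) *The determinants of $R$ and $M_\varepsilon$ have the same sign.*

(b) *Given $A$, $B$ and $\varepsilon>0$, every strict contraction $R$ is obtained for some $\Sigma$.*

(c) *If $\Sigma=\begin{pmatrix}I&\rho I\\ \rho I&I\end{pmatrix}$ with $0\le\rho<1$, then*
$$
R=R_\tau(A,B):=U(A,B)\exp\Big(-\operatorname{arsinh}\big(\tfrac\tau2H(A,B)^{-1}\big)\Big),
\qquad \frac1\tau:=\frac1\varepsilon+\frac{\rho}{1-\rho^2}.\tag{2.1}
$$

*Proof.* By [4, Lem. 3.1 and Prop. 3.1], the optimal cross-covariance is the unique $C$ such that $B-C^TA^{-1}C>0$ and $\varepsilon A^{-1}C(B-C^TA^{-1}C)^{-1}=M_\varepsilon$. Thus $R$ is the unique strict contraction with
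$$
\varepsilon R(I-R^TR)^{-1}=A^{1/2}M_\varepsilon B^{1/2}.
$$
This gives (a). For (b), solve this equation for $\Gamma_{12}$, and take both diagonal blocks of $\Sigma^{-1}$ equal to $(1+|\Gamma_{12}|^2)I$. In case (c), $M_\varepsilon=(\varepsilon/\tau)I$, and (2.1) solves the equation because $e^{-u}/(1-e^{-2u})=1/(2\sinh u)$. ∎

### 2.3 The target dynamics

Until Section 4, the references are as in Lemma 2.1(c), with $\rho=\rho(t_j,t_{j+1})$ given by a kernel. Thus $\widehat R_j=R_{\tau_j}(\widehat A_j,\widehat A_{j+1})$ for deterministic $\tau_j$. We also allow $\tau_j=0$, which is unregularized transport.

**Assumption 2.1.** There is a Lipschitz function $\kappa:[0,1]\to[0,\infty)$ such that $r_n:=\max_j|n\tau_j-\kappa(t_j)|\to0$.

For fixed $\varepsilon$, the heat kernel $\rho(s,t)=e^{-(t-s)^2/2\sigma^2}$ of [4] gives $\kappa=0$, and its Brownian kernel $\rho(s,t)=(1+s)/(1+t)$ gives $\kappa(t)=2/(1+t)$. In both cases $r_n=O(1/n)$. The product reference with $\varepsilon=\kappa/n$ gives a constant $\kappa$. If instead $\min_jn\tau_j\to\infty$, then (2.1) shows that all correlations vanish in the limit even with exact marginals.

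Define an $\mathfrak{so}(d)$-valued one-form on $S_d^{++}$ by $\omega_A(\dot A):=\frac{d}{du}U(A,A+u\dot A)|_{u=0}$. Differentiating the polar decomposition and taking antisymmetric parts gives $A\omega+\omega A=[A^{1/2},\dot Q]$, where $\dot Q$ is the derivative of $A^{1/2}$. In an orthonormal basis where $A=\operatorname{diag}(a_1,\dots,a_d)$, this reads
$$
\omega_A(\dot A)_{ik}=\frac{\sqrt{a_i}-\sqrt{a_k}}{(a_i+a_k)(\sqrt{a_i}+\sqrt{a_k})}\,\dot A_{ik}.\tag{2.2}
$$
Set $V(t):=\frac12\kappa(t)A(t)^{-1}$ and $Y(t):=\omega_{A(t)}(\dot A(t))-V(t)$. The target of estimation is the family of contractions defined by
$$
\partial_tR(s,t)=R(s,t)Y(t),\qquad R(s,s)=I .
$$

This is the limit of the algorithm run on exact marginals. Indeed, Taylor's formula gives
$$
R_j:=R_{\tau_j}(A_j,A_{j+1})=I+hY(t_j)+O(h^2+hr_n).\tag{2.3}
$$
Errors add up in products of contractions, so
$$
\prod_{j=\lfloor ns\rfloor}^{\lfloor nt\rfloor-1}R_j=R(s,t)+O(h+r_n).\tag{2.4}
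$$

**Remark 2.1.** Let $K(t)$ be the symmetric solution of $KA+AK=\kappa I-\dot A$. By (2.2), $YA^{1/2}+\dot Q=-A^{1/2}K$. Hence $A(s)^{1/2}R(s,t)A(t)^{1/2}$ is the covariance of the diffusion $dZ_t=-K(t)Z_t\,dt+\sqrt{\kappa(t)}\,d\beta_t$ started from $N_d(A(0))$, where $\beta$ is a standard Brownian motion. If the snapshots come from such a gradient diffusion, the target is their true dynamics.

## 3 Limit of the reconstruction for a fixed reference kernel

### 3.1 The threshold and the limit laws

For a matrix $E$, let $\mathcal S_A(E)$ be the solution $S$ of $AS+SA=A^{1/2}EA^{1/2}$. For symmetric $E,E'$, set
$$
\Omega_A(E,E'):=\mathcal S_A\big([\mathcal S_A(E),\mathcal S_A(E')]\big)\in\mathfrak{so}(d).
$$
Let $\Xi,\Xi'$ be independent centered symmetric Gaussian matrices whose entries on and above the diagonal are independent, with variance $2$ on the diagonal and $1$ above it. Let $\mathcal C_A$ be the covariance of $\Omega_A(\Xi,\Xi')$.

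Lemma 3.1 below shows that, in an eigenbasis of $A$, the entries of $\Omega_A(\Xi,\Xi')$ above the diagonal are uncorrelated, with variances
$$
\sigma_{ik}^2=2w_{ik}^2\Big(w_{ik}^2+\sum_{l\ne i,k}w_{il}^2w_{lk}^2\Big)>0,
\qquad w_{ik}:=\frac{\sqrt{a_ia_k}}{a_i+a_k}.\tag{3.1}
$$
We denote by $W$ the continuous centered Gaussian process in $\mathfrak{so}(d)$ with independent increments and $\operatorname{Cov}(W_t)=\int_0^t\mathcal C_{A(u)}\,du$.

**Theorem 3.1.** *Let $A\in\mathcal A(L)$ and let Assumption 2.1 hold. Suppose that $n,m\to\infty$ with $n/m^2\to\lambda\in[0,\infty]$.*

(i) *If $\lambda<\infty$, then $\widehat R(0,\cdot)$ converges in law, in the Skorokhod space, to the solution of the Stratonovich equation*
$$
dP_t=P_tY(t)\,dt+\sqrt\lambda\,P_t\circ dW_t,\qquad P_0=I.\tag{3.2}
$$
*In particular $\widehat R(s,t)$ converges in law to $P_s^{-1}P_t$.*

(ii) *If $\lambda=\infty$ and $0\le s_0<\dots<s_k\le1$, then the matrices $\widehat R(s_{l-1},s_l)$, $1\le l\le k$, converge jointly in law to*
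$$
\exp\Big(-\frac1{2d}\int_{s_{l-1}}^{s_l}\kappa(u)\operatorname{tr}\big(A(u)^{-1}\big)\,du\Big)\,O_l ,
$$
*where $O_1,\dots,O_k$ are independent and Haar distributed on $SO(d)$.*

*Both statements remain true if the data come from curves $A^{(n)}\in\mathcal A(L)$ converging to $A$ in $C^1$.*

**Corollary 3.1.** *Let $d\ge2$, let Assumption 2.1 hold, and let $n,m\to\infty$. For every $A\in\mathcal A(L)$ and every $s<t$, $\widehat R(s,t)\to R(s,t)$ in probability if and only if $n/m^2\to0$. For $d=1$, this convergence always holds.*

Below the threshold we also have a rate.

**Proposition 3.1.** *For all $n\ge1$, $m\ge d$, $A\in\mathcal A(L)$ and $s\le t$,*
$$
\|\widehat R(s,t)-R(s,t)\|_2\le C\Big(\frac{\sqrt n}m+\frac1{\sqrt m}+\frac1n+r_n\Big).
$$

**Remark 3.1 (Two examples).** If $d=2$ and $\kappa=0$, the limit in (i) is $R(s,t)$ times a rotation by a centered Gaussian angle of variance
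$$
2\lambda\int_s^t\frac{(\det A(u))^2}{(\operatorname{tr}A(u))^4}\,du .
$$
If $d$ is arbitrary and every $A(t)$ is a multiple of $I$, then $\sigma_{ik}^2=(d+2)/32$ and $\mathbb EP_t=e^{-\lambda(d-1)(d+2)t/64}R(0,t)$. The rotation is thus present even when the true marginals do not move.

**Remark 3.2 (Anisotropic references).** Suppose that $\varepsilon^{-1}M_\varepsilon=\tau_j^{-1}\Lambda_n$ at step $j$, with $\Lambda_n\to\Lambda$ in $S_d^{++}$. The change of variables $x\mapsto\Lambda_n^{1/2}x$ turns the optimality equation into that of Lemma 2.1(c). Theorem 3.1 then applies in the new coordinates.

### 3.2 The rotation around a small triangle

Fix $A$ with $\|A\|_{\rm op},\|A^{-1}\|_{\rm op}\le L$, and write $A_E:=A^{1/2}(I+E)A^{1/2}$. There is $\delta_0\in(0,1/2)$, depending only on $d$ and $L$, such that
$$
X_A(E,E'):=\log\big(U(A,A_E)\,U(A_E,A_{E'})\,U(A_{E'},A)\big)\in\mathfrak{so}(d)
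$$
is well defined and smooth in $(A,E,E')$ for $|E|,|E'|\le\delta_0$.

**Lemma 3.1.** *We have $X_A(E',E)=-X_A(E,E')$, $X_A(E,0)=0$, and*
$$
X_A(E,E')=\Omega_A(E,E')+O\big((|E|+|E'|)^3\big).\tag{3.3}
$$
*Moreover, $\mathcal C_A$ is given by (3.1).*

*Proof.* The first two identities follow from $U(B,A)=U(A,B)^T$. They imply that $X:=X_A(E,E')$ is $O(|E||E'|)$.

Let $Q_E:=A_E^{1/2}U(A_E,A)$. With $U$ and $H$ evaluated at $(A,A_E)$, the matrix $A^{1/2}Q_E=UHU^T$ is symmetric. Hence $Q_E=(I+S)A^{1/2}$ with $S$ symmetric and $S=O(|E|)$. From $Q_EQ_E^T=A_E$ we get $S=\mathcal S_A(E)+O(|E|^2)$. Define $S'$ in the same way from $E'$.

The polar factor commutes with left and right multiplication by orthogonal matrices. Therefore $e^X=\operatorname{pol}(N)$, where
$$
N:=Q_E^TQ_{E'}=A^{1/2}(I+S)(I+S')A^{1/2}.
$$
Write $N=e^XH'$, so that $H'$ is symmetric and $H'=A+O(|E|+|E'|)$. Then
$$
A^{1/2}[S,S']A^{1/2}=N-N^T=e^XH'-H'e^{-X}=XA+AX+O\big((|E|+|E'|)^3\big),
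$$
which proves (3.3).

For the covariance we may take $A$ diagonal, since the law of $\Xi$ is invariant under orthogonal conjugation. Then $\mathcal S_A$ multiplies the entry $(i,k)$ by $w_{ik}$. With $S=\mathcal S_A(\Xi)$, $S'=\mathcal S_A(\Xi')$ and $i<k$,
$$
[S,S']_{ik}=(S_{ii}-S_{kk})S'_{ik}-(S'_{ii}-S'_{kk})S_{ik}+\sum_{l\ne i,k}(S_{il}S'_{lk}-S'_{il}S_{lk}).
$$
Distinct monomials are uncorrelated. Each monomial determines $\{i,k\}$ as the set of indices that occur an odd number of times, so different entries are uncorrelated. Since $\operatorname{Var}(S_{ii}-S_{kk})=1$ and $\operatorname{Var}(S_{ik})=w_{ik}^2$, formula (3.1) follows. ∎

### 3.3 Expansion of one transition

In this subsection $m$ is large, $r_n\le1$, and we condition on the event
$$
\mathcal G:=\{\max_j|E_j|\le\delta_0\}.
$$
The $E_j$ remain i.i.d. By Lemma A.1, $\mathbb P(\mathcal G^c)\le Cne^{-cm}$, and conditioning changes each moment of $E_j$ by an amount exponentially small in $m$. The bounded variables
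$$
\delta_j:=|E_j|+|E_{j+1}|+m^{-1/2}
$$
therefore satisfy $\mathbb E\delta_j^p\le C_pm^{-p/2}$ for every $p\ge1$.

We now change the frame at each time so that the leading error becomes a martingale difference.

**Lemma 3.2.** *There are rotations $G_j=I+O(|E_j|)$, each a function of $E_j$, such that $\widetilde R_j:=G_j\widehat R_jG_{j+1}^T$ satisfies*
$$
\widetilde R_j=R_j+D_j+\tfrac12D_j^2+O(h\delta_j+\delta_j^5).\tag{3.4}
$$
*Here $D_j\in\mathfrak{so}(d)$ is a function of $(E_j,E_{j+1})$ with*
$$
\mathbb E[D_j\mid E_0,\dots,E_j]=0,\qquad D_j=\Omega_{A_j}(E_j,E_{j+1})+O(\delta_j^3).\tag{3.5}
$$

*Proof.* For fixed $A$, consider the smooth function
$$
F(\tau,B;E,E'):=U(A,A_E)\,R_\tau(A_E,B_{E'})\,U(B_{E'},B).
$$
It equals $R_\tau(A,B)$ when $E=E'=0$. It equals $e^{X_A(E,E')}$ when $(\tau,B)=(0,A)$, and it equals $I$ when both conditions hold. We bound the mixed second difference of $F$ in these two groups of variables. Since $\tau_j+|A_{j+1}-A_j|=O(h)$, we obtain
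$$
U(A_j,\widehat A_j)\,\widehat R_j\,U(\widehat A_{j+1},A_{j+1})=e^{X_j}+R_j-I+O(h\delta_j),\tag{3.6}
$$
where $X_j:=X_{A_j}(E_j,E_{j+1})$.

Next, for a deterministic $E$, let $x_A(E):=\mathbb E\,X_A(E,E_0)$. Since $X_A$ vanishes when either argument does,
$$
X_A(E,E')=\partial_2X_A(E,0)[E']+O(|E||E'|^2),\qquad \partial_2X_A(E,0)=O(|E|).
$$
As $\mathbb EE_0$ is exponentially small, $x_A(E)=O(|E|/m)$. The vanishing at $E=0$ for every $A$ also gives $x_A(E)-x_B(E)=O(|A-B||E|)$. Finally, $\mathbb E\,x_A(E_1)=0$, because $X_A$ changes sign when its two i.i.d. arguments are exchanged.

Define
$$
G_j:=e^{-x_{A_j}(E_j)}U(A_j,\widehat A_j),\qquad D_j:=X_j-x_{A_j}(E_j)+x_{A_j}(E_{j+1}).
$$
Then (3.5) follows from (3.3) and the properties of $x_A$. Since $X_j=O(\delta_j^2)$ and both corrections are $O(\delta_j^3)$,
$$
e^{-x_{A_j}(E_j)}e^{X_j}e^{x_{A_j}(E_{j+1})}=I+D_j+\tfrac12D_j^2+O(\delta_j^5).
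$$
To conclude, multiply (3.6) by $e^{-x_{A_j}(E_j)}$ on the left and by $e^{x_{A_{j+1}}(E_{j+1})}$ on the right. Replacing $x_{A_{j+1}}$ by $x_{A_j}$ costs $O(h\delta_j)$. The term $R_j-I=O(h)$ also changes by $O(h\delta_j)$. This proves (3.4). ∎

The changes of frame cancel in the product. With $i=\lfloor ns\rfloor$ and $k=\lfloor nt\rfloor$,
$$
\widehat R(s,t)=G_i^T\,\widetilde R_i\cdots\widetilde R_{k-1}\,G_k.\tag{3.7}
$$

### 3.4 Proofs of the main statements

*Proof of Proposition 3.1.* The left-hand side is bounded, so we may assume that $m$ is large, $n\le m^2$ and $r_n\le1$. The event $\mathcal G^c$ then contributes $O(m^{-1/2})$, and we condition on $\mathcal G$. In the identity
$$
\widetilde R_i\cdots\widetilde R_{k-1}-R_i\cdots R_{k-1}=\sum_{j=i}^{k-1}\widetilde R_i\cdots\widetilde R_{j-1}\,(\widetilde R_j-R_j)\,R_{j+1}\cdots R_{k-1},
$$
substitute (3.4). The terms linear in $D_j$ are martingale differences, so their sum has $L^2$ norm $O(\sqrt n/m)$. The other terms have total $L^2$ norm $O(n/m^2+m^{-1/2})$, and $n/m^2\le\sqrt n/m$. We conclude with (3.7), (2.4) and $\|G_j-I\|_2=O(m^{-1/2})$. ∎

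*Proof of Theorem 3.1(i).* All the estimates above are uniform over $\mathcal A(L)$, so the argument covers converging curves. As $n=O(m^2)$, we have $\mathbb P(\mathcal G)\to1$ and we may condition on $\mathcal G$.

By (3.5), the bilinearity of $\Omega_A$ and Lemma A.1,
$$
\mathbb E[D_j\otimes D_j]=m^{-2}\mathcal C_{A_j}+O(m^{-5/2}),\qquad\sum_j\mathbb E|D_j|^4=O(nm^{-4})\to0 .
$$
The variables $D_j$ and $D_k$ are independent when $|j-k|\ge2$. Chebyshev's inequality therefore gives
$$
\sum_{j<\lfloor nt\rfloor}D_j\otimes D_j\longrightarrow\lambda\int_0^t\mathcal C_{A(u)}\,du\quad\text{in probability}.
$$
The fourth-moment bound also gives $\mathbb E\max_j|D_j|\to0$. By Theorem A.1, the partial sums of the $D_j$ converge in law to $\sqrt\lambda\,W$.

The last display further implies $\sum_{j<\lfloor nt\rfloor}D_j^2\to\lambda\,\mathbb E[W_t^2]$ in probability. This convergence is uniform in $t$, because $-D_j^2\ge0$ and the limit is continuous. The remainders in (2.3) and (3.4) have total expected norm $O(h+r_n+m^{-1/2}+nm^{-5/2})$, which tends to zero. Hence, in law as processes,
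$$
\sum_{j<\lfloor nt\rfloor}(\widetilde R_j-I)\longrightarrow S_t:=\int_0^tY(u)\,du+\sqrt\lambda\,W_t+\frac\lambda2\,\mathbb E[W_t^2].
$$

Both $\sum_j\mathbb E|D_j|^2$ and $\sum_j\mathbb E|\widetilde R_j-I-D_j|$ are bounded. By Theorem A.2, the products of the $\widetilde R_j$ converge to the solution of $dP=P\,dS$, which is the Itô form of (3.2).

Finally, $\max_j|G_j-I|\to0$ in probability, since $\sum_j\mathbb E|E_j|^6=O(nm^{-3})$. Thus (3.7) gives the convergence of $\widehat R(0,\cdot)$. The last claim follows from $\widehat R(s,t)=\widehat R(0,s)^{-1}\widehat R(0,t)$ and $\det P_s=\exp\int_0^s\operatorname{tr}Y>0$. ∎

When $\lambda=\infty$ the remainders need not be summable. We instead apply (i) on short time windows.

*Proof of Theorem 3.1(ii).* Following (2.1), write $\widehat R_j=\widehat U_j\widehat K_j$ with $\widehat U_j:=U(\widehat A_j,\widehat A_{j+1})$. Let $\widehat U(s,t)$ be the product of the $\widehat U_j$ over the same indices as in $\widehat R(s,t)$. Since $m\to\infty$, we have $\max_j\mathbb E|\widehat U_j-I|\to0$.

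*Step 1: the rotations.* Fix $s<t$ and an integer $b\ge1$. Set $i:=\lfloor ns\rfloor$ and $\ell:=bm^2$, so that $\ell/n\to0$. The snapshots $i,\dots,i+\ell$ follow our model with $\ell$ steps and the curve $u\mapsto A(t_i+u\ell/n)$. This curve lies in $\mathcal A(L)$ and converges in $C^1$ to the constant $A(s)$.

By (i) with all $\tau_j=0$, the product $\widehat U_i\cdots\widehat U_{i+\ell-1}$ converges in law. Its limit $\nu_b$ is the law at time $b$ of the left-invariant Brownian motion on $SO(d)$ with covariance $\mathcal C_{A(s)}$. This diffusion is elliptic by (3.1), and $SO(d)$ is compact and connected. So $\nu_b$ tends to Haar measure in total variation as $b\to\infty$.

The factor $\widehat U_{i+\ell}$ tends to $I$, and the later factors are independent of the first $\ell$. Every subsequential limit law of $\widehat U(s,t)$ is thus of the form $\nu_b*\nu'$. Its total variation distance to Haar measure is at most that of $\nu_b$. As $b$ is arbitrary, the limit is Haar measure.

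Products over consecutive intervals become independent when the last factor of each is deleted. Their limits are therefore independent.

*Step 2: the contractions.* Formula (2.1) gives $I-\widehat K_j\ge0$ and
$$
n\|I-\widehat K_j\|_{\rm op}\le C\,\|\widehat A_j^{-1}\|_{\rm op}^{1/2}\,\|\widehat A_{j+1}^{-1}\|_{\rm op}^{1/2}.
$$
The right-hand side is bounded in $L^2$ by Lemma A.1 and independence. Also, $n(I-\widehat K_j)-V(t_j)\to0$ in probability, uniformly in $j$. Hence
$$
\max_j\mathbb E\,\big|n(I-\widehat K_j)-V(t_j)\big|\to0.\tag{3.8}
$$
Let $\Phi_j:=\widehat U_0\cdots\widehat U_j$ and $\xi_j:=\Phi_j(I-\widehat K_j)\Phi_j^T\ge0$. Then
$$
\widehat R(0,t)=\Big(\prod_{j<\lfloor nt\rfloor}(I-\xi_j)\Big)\,\widehat U(0,t).\tag{3.9}
$$

Split $V=vI+V^0$, where $v:=\operatorname{tr}(V)/d$. We have
$$
\mathbb E\Big|\frac1n\sum_{j<\lfloor nt\rfloor}\Phi_jV^0(t_j)\Phi_j^T\Big|^2
=\frac1{n^2}\sum_{i,k<\lfloor nt\rfloor}\mathbb E\operatorname{tr}\big(V^0(t_i)\,\Phi_i^T\Phi_k\,V^0(t_k)\,\Phi_k^T\Phi_i\big).
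$$
For $i=\lfloor nu\rfloor$ and $k=\lfloor nu'\rfloor$ with $u\ne u'$, Step 1 shows that $\Phi_i^T\Phi_k$ is asymptotically Haar distributed. The Haar average of $OV^0O^T$ is symmetric, traceless and commutes with $SO(d)$, so it is zero. By dominated convergence in $(u,u')$, the right-hand side tends to zero.

Together with (3.8), this gives $\sum_{j<\lfloor nt\rfloor}\xi_j\to(\int_0^tv)I$ in probability, uniformly in $t$ by monotonicity. Since $\sum_j\mathbb E|\xi_j|$ is bounded, Theorem A.2 shows that the first factor in (3.9) tends to $\exp(-\int_0^tv)I$. Therefore
$$
\widehat R(s,t)-e^{-\int_s^tv}\,\widehat U(s,t)\longrightarrow0\quad\text{in probability},
$$
and Step 1 concludes the proof. ∎

*Proof of Corollary 3.1.* Passing to subsequences, we may assume that $n/m^2\to\lambda\in[0,\infty]$. If $\lambda=0$ or $d=1$, the limit in Theorem 3.1 is $R(s,t)$. If $d\ge2$ and $\lambda=\infty$, the limit is not deterministic.

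Suppose that $d\ge2$ and $0<\lambda<\infty$. Let $\bar R(u,t)$ be the deterministic flow generated by the Itô drift of (3.2). On $[s,t]$, the process $u\mapsto P_s^{-1}P_u\bar R(u,t)$ is a martingale with differential $\sqrt\lambda\,P_s^{-1}P_u\,dW_u\,\bar R(u,t)$. The outer factors are invertible and $\mathcal C_{A(u)}\ne0$. Its terminal value $P_s^{-1}P_t$ thus has positive variance. ∎

## 4 Reference couplings chosen from the data

We now use the full freedom in the choice of reference, while keeping the locality of the algorithm. The target is still $R(s,t)$, for a given Lipschitz function $\kappa\ge0$.

A *local rule* chooses each $\Sigma_j$ as a measurable function of $(\mathbf X_j,\mathbf X_{j+1})$, subject to $\det M_\varepsilon>0$. The function may depend on $j$, $n$, $m$ and $\kappa$. The sign condition selects, among the references with invertible $M_\varepsilon$ considered in [4], those with the same orientation as the product reference.

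By Lemma 2.1, a local rule amounts to an arbitrary measurable choice of strict contractions
$$
\widehat R_j=\widehat R_j(\mathbf X_j,\mathbf X_{j+1}),\qquad\det\widehat R_j>0 .
$$

### 4.1 A lower bound in the plane

Let $\mathbb D:=\{\theta\in\mathbb R^2:\|\theta\|\le1/2\}$. For $a\ge1$, set
$$
A^\theta:=a\begin{pmatrix}1+\theta_1&\theta_2\\ \theta_2&1-\theta_1\end{pmatrix}.
$$
Let $\mathcal F_a\subset\mathcal A(2a)$ be the family of segments $t\mapsto A^{(1-t)p+tq}$ with $p,q\in\mathbb D$.

**Theorem 4.1.** *Let $d=2$. There is an absolute constant $c>0$ such that, for all $n\ge1$, $m\ge2$, $a\ge1$ and every local rule,*
$$
\sup_{A\in\mathcal F_a}\|\widehat R(0,1)-R(0,1)\|_2\ \ge\ c\min\Big(1,\frac{\sqrt n}m\Big)-\frac{\|\kappa\|_\infty}a .
$$

Taking $a$ large, or $a=1$ when $\kappa=0$, and comparing with Proposition 3.1 gives the following.

**Corollary 4.1.** *Let $d=2$.*

(a) *For every $\kappa$, as $n,m\to\infty$, there are local rules that are consistent uniformly over each class $\mathcal A(L)$ if and only if $n/m^2\to0$.*

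(b) *If $\kappa=0$ and $n\ge m$, the minimax $L^2$ risk of local rules for $R(0,1)$ over $\mathcal A(L)$ is of order $\min(1,\sqrt n/m)$. The heat kernel reference attains this order.*

The proof uses John's operator
$$
\Box:=\partial_{p_1}\partial_{q_2}-\partial_{p_2}\partial_{q_1},
$$
which annihilates every function of the form $\int_0^1f(t,(1-t)p+tq)\,dt$; see [8]. We show that, for a local rule with small variance, it almost annihilates the logarithm of the expected rotation. It does not annihilate the true angle of rotation.

*Proof of Theorem 4.1.*

*Step 1: the true angle.* Let $J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. On the family $A^\theta$ we have $\omega=\alpha J$, where
$$
\alpha=\alpha_1d\theta_1+\alpha_2d\theta_2=\frac{\theta_1\,d\theta_2-\theta_2\,d\theta_1}{2\big(1+\sqrt{1-\|\theta\|^2}\big)},
\qquad
\partial_1\alpha_2-\partial_2\alpha_1=\frac1{2\sqrt{1-\|\theta\|^2}} .
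$$
When $\theta_2=0$, the formula for $\alpha$ is (2.2). The general case follows because conjugation by a rotation rotates $\theta$ and fixes $J$.

Let $\Theta(p,q)$ be the integral of $\alpha$ along the segment from $p$ to $q$. Differentiating under the integral,
$$
\partial_{p_1}\partial_{q_2}\Theta=\int_0^1\Big(t(1-t)\sum_{b=1}^2(q_b-p_b)\,\partial_1\partial_2\alpha_b+(1-t)\,\partial_1\alpha_2-t\,\partial_2\alpha_1\Big)\,dt .
$$
Exchanging the indices $1$ and $2$ and subtracting yields
$$
\Box\Theta=\int_0^1(\partial_1\alpha_2-\partial_2\alpha_1)\,dt\ge\frac12.\tag{4.1}
$$

Duhamel's formula gives $\|R(0,1)-e^{\Theta J}\|_{\rm op}\le\int_0^1\|V\|_{\rm op}\le\|\kappa\|_\infty/a$. It thus suffices to show that
$$
\eta:=\sup_{p,q\in\mathbb D}\big(\mathbb E\|\widehat R(0,1)-e^{\Theta J}\|_{\rm op}^2\big)^{1/2}\ \ge\ c\min(1,\sqrt n/m).
$$
We may assume that $\eta\le1/10$.

*Step 2: reduction to unit complex numbers.* Let $u_j:=\operatorname{pol}(\widehat R_j)\in SO(2)$. The smallest singular value of $\widehat R_j$ is at least its determinant, so $\|\widehat R_j-u_j\|_{\rm op}\le-\log\det\widehat R_j$. Summing over $j$,
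$$
\Big\|\widehat R(0,1)-\prod_ju_j\Big\|_{\rm op}\le-\log\det\widehat R(0,1).
$$
Put $\zeta:=\|\widehat R(0,1)-e^{\Theta J}\|_{\rm op}$. If $\zeta\le1/2$, the right-hand side is at most $-2\log(1-\zeta)\le4\zeta$. Hence $\|\prod_ju_j-e^{\Theta J}\|_{\rm op}\le5\zeta$, and this inequality is trivial when $\zeta>1/2$.

Identify $e^{\phi J}$ with $e^{\mathrm i\phi}$, and let $\mathbb P_\theta$ be the law of a snapshot from $N_2(A^\theta)$. For arbitrary parameters $\theta^{(0)},\dots,\theta^{(n)}\in\mathbb D$, define
$$
Z:=\mathbb E\prod_{j=0}^{n-1}u_j(\mathbf X_j,\mathbf X_{j+1}),\qquad\mathbf X_j\sim\mathbb P_{\theta^{(j)}}\ \text{independent}.
$$
This is a smooth function of the parameters. From now on, $Z$ and its derivatives are evaluated at $\theta^{(j)}=(1-t_j)p+t_jq$. Since $1-|Z|^2$ is the variance of $\prod_ju_j$,
$$
|Z-e^{\mathrm i\Theta}|\le5\eta\le\tfrac12,\qquad1-|Z|^2\le25\eta^2\le\tfrac14.\tag{4.2}
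$$

*Step 3: small variance forces nearly rank-one kernels.* Let $T_j:L^2(\mathbb P_{\theta^{(j+1)}})\to L^2(\mathbb P_{\theta^{(j)}})$ be the integral operator with kernel $u_j$. Its Hilbert–Schmidt norm is $1$, so its two largest singular values $s_j\ge s_j'$ satisfy $s_j^2+s_j'^2\le1$. Put $\gamma_j:=s_js_j'$, so that $\gamma_j\le1/2$.

Since $Z=\int T_0\cdots T_{n-1}1\,d\mathbb P_{\theta^{(0)}}$, we have $|Z|\le\prod_js_j$. With (4.2), this gives
$$
\sum_j\gamma_j^2\le\sum_j(1-s_j^2)\le-\log|Z|^2\le34\eta^2.\tag{4.3}
$$

*Step 4: mixed derivatives.* Let $\partial_i^b$ denote the derivative in the $b$-th coordinate of $\theta^{(i)}$. Fix $i<k$ and $b,b'\in\{1,2\}$. Let $\ell$ and $\ell'$ be the score functions of $\mathbf X_i$ and $\mathbf X_k$ for $\partial_i^b$ and $\partial_k^{b'}$. Their squared $L^2$ norms are Fisher informations, of the form $\frac m2\operatorname{tr}((A^{-1}\partial A)^2)\le4m$.

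Set $T:=T_i\cdots T_{k-1}$ and $\mathsf B(f,g):=\int f\,Tg\,d\mathbb P_{\theta^{(i)}}$. Take
$$
f:=\mathbb E[u_0\cdots u_{i-1}\mid\mathbf X_i],\qquad g:=\mathbb E[u_k\cdots u_{n-1}\mid\mathbf X_k].
$$
Then $|f|,|g|\le1$, and differentiating the densities gives
$$
Z^2\,\partial_i^b\partial_k^{b'}\log Z=\mathsf B(f,g)\,\mathsf B(\ell f,\ell'g)-\mathsf B(\ell f,g)\,\mathsf B(f,\ell'g).
$$
This determinant is the pairing of $f\wedge\ell f$ with $(\wedge^2T)(g\wedge\ell'g)$. The second exterior power is multiplicative, and $\|\wedge^2T_j\|_{\rm op}=\gamma_j$. So the determinant has modulus at most $4m\,\gamma_i\cdots\gamma_{k-1}$. Using $|Z|^2\ge3/4$, we obtain
$$
|\partial_i^b\partial_k^{b'}\log Z|\le\tfrac{16}3\,m\,\gamma_i\,2^{-(k-i-1)}.\tag{4.4}
$$

*Step 5: conclusion.* By the chain rule,
$$
\Box\log Z=\sum_{i,k}\big((1-t_i)t_k-t_i(1-t_k)\big)\,\partial_i^1\partial_k^2\log Z=\sum_{i\ne k}\frac{k-i}n\,\partial_i^1\partial_k^2\log Z .
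$$
The diagonal terms, which (4.4) does not control, have cancelled. We use (4.4), the identity $\sum_{l\ge1}l2^{1-l}=4$, and then Cauchy–Schwarz with (4.3):
$$
|\Box\log Z|\le\frac{128}3\,\frac mn\sum_i\gamma_i\le250\,\frac m{\sqrt n}\,\eta .
$$

By (4.2), $\log Z=\mathrm i\Theta+\psi$ for a smooth function $\psi$ on $\mathbb D^2$ with $|\psi|\le10\eta$. Fix a smooth probability density $\chi$ with compact support in the interior of $\mathbb D^2$. Integrating (4.1) against $\chi$, and integrating by parts in the term containing $\psi$, gives
$$
\frac12\le\Big|\int\chi\,\Box\log Z\Big|+\Big|\int\psi\,\Box\chi\Big|\le\eta\Big(250\,\frac m{\sqrt n}+10\,\|\Box\chi\|_{L^1}\Big).
$$
This is the required bound on $\eta$. ∎

**Remark 4.1 (The sign condition).** The theorem also covers every rule in which $\Sigma_j$ is a continuous function of $(\widehat A_j,\widehat A_{j+1})$ and $M_\varepsilon$ is merely invertible. The signs of the $\det\widehat R_j$ are then deterministic. If their product is negative, $\widehat R(0,1)$ is at distance at least $1$ from $SO(2)$. Otherwise, replace $\widehat R_j$ by $F_j\widehat R_jF_{j+1}$ for suitable $F_j\in\{I,\operatorname{diag}(1,-1)\}$ with $F_0=F_n=I$. This makes all determinants positive and leaves $\widehat R(0,1)$ unchanged.

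### 4.2 Removing the threshold in dimension three and higher

The preceding proof uses the commutativity of $SO(2)$. In higher dimension its conclusion is false.

**Theorem 4.2.** *Let $d\ge3$. For all $n\ge1$ and $m\ge d$ there is a local rule, with $\Sigma_j$ a smooth function of $(\widehat A_j,\widehat A_{j+1})$, such that for every $L$,*
$$
\sup_{A\in\mathcal A(L)}\ \sup_{s\le t}\ \|\widehat R(s,t)-R(s,t)\|_2\le C\big(m^{-1/3}+n^{-1}\big).
$$

For a smooth map $g:S_d^{++}\to SO(d)$, products of the matrices $g(\widehat A_j)^Tg(\widehat A_{j+1})$ telescope, so they accumulate no noise. However, they follow the one-form $g^{-1}dg$ instead of $\omega$. The next lemma shows that finitely many such forms have average exactly $\omega$. We then alternate between them, as in the Lie–Trotter formula.

**Lemma 4.1.** *If $d\ge3$, there are an integer $N$ and smooth maps $g_0,\dots,g_{2N-1}:S_d^{++}\to SO(d)$ such that*
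$$
\omega=\frac1{2N}\sum_{b=0}^{2N-1}g_b^{-1}dg_b .
$$

*Proof.* Use as global coordinates the components $x_l$ of $\log A$ in an orthonormal basis of the symmetric matrices. In an eigenbasis of $A$, with $y:=\log(a_i/a_k)$, we have $(dA)_{ik}=(a_i-a_k)y^{-1}(d\log A)_{ik}$. So (2.2) becomes
$$
\omega_{ik}=\frac{1-\operatorname{sech}(y/2)}y\,(d\log A)_{ik},
$$
with coefficient $0$ when $y=0$. The coefficient has modulus at most $1/4$, because $|\operatorname{sech}'|\le1/2$. Hence $|\omega|\le\frac14|d\log A|$.

Let $J_{ik}:=\mathbf e_i\mathbf e_k^T-\mathbf e_k\mathbf e_i^T$ in the canonical basis. It follows that $\omega$ is a sum of finitely many terms $f\,dx_l\,J_{ik}$, with $i<k$, $f$ smooth and $|f|\le1/4$. Let $N$ be the number of terms.

For each term, choose a third index $r\notin\{i,k\}$, put $\phi:=\arcsin f$, and define
$$
g_\pm:=\exp(\pm Nx_lJ_{ir})\exp(\pm\phi J_{rk}).
$$
The rotation $e^{-\phi J_{rk}}$ fixes $\mathbf e_i$ and sends $\mathbf e_r$ to $\cos\phi\,\mathbf e_r+\sin\phi\,\mathbf e_k$. Therefore
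$$
g_\pm^{-1}dg_\pm=\pm N\,dx_l\,(\cos\phi\,J_{ir}\pm\sin\phi\,J_{ik})\pm d\phi\,J_{rk}.
$$
These two forms add up to $2Nf\,dx_l\,J_{ik}$. Summing over the $N$ terms proves the lemma. ∎

*Proof of Theorem 4.2.* Extend the sequence $(g_b)$ periodically. Set $\ell:=\lceil nm^{-1/3}\rceil$ and $\Delta:=\ell/n$, so that
$$
m^{-1/3}\le\Delta\le m^{-1/3}+n^{-1}.
$$
The steps $j$ with $\lfloor j/\ell\rfloor=b$ form block $b$. For such a step, define
$$
\widehat R_j:=e^{-1/n^2}\,g_b(\widehat A_j)^T\,g_b(\widehat A_{j+1})\,K_{j+1}(\widehat A_{j+1}),
$$
where $K_k(A):=\exp(-\frac12\Delta\kappa(t_k)A^{-1})$ if $\ell$ divides $k$, and $K_k:=I$ otherwise. This is a strict contraction with positive determinant. The proof of Lemma 2.1(b) provides a corresponding smooth reference. The scalar factors change any product by $O(1/n)$, and we omit them from now on.

*The stochastic error.* Let $i=\lfloor ns\rfloor$ and $k=\lfloor nt\rfloor$. The case $i=k$ is trivial, so assume $i<k$. The product telescopes inside each block, so
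$$
\widehat R(s,t)=\prod_{j\in\mathcal I}F_j(\widehat A_j),
$$
where $\mathcal I$ consists of $i$, $k$ and the multiples of $\ell$ between them. For an interior index, $F_{b\ell}=g_{b-1}K_{b\ell}\,g_b^T$. We have $\#\mathcal I\le2+m^{1/3}$.

The maps $F_j$ take values in the contractions. Their first two derivatives are bounded on compact sets, uniformly in $j$, $n$ and $m$. Since $\mathbb E\widehat A_j=A_j$, Taylor's formula and Lemma A.1 give
$$
\|F_j(\widehat A_j)-F_j(A_j)\|_2\le Cm^{-1/2},\qquad|\mathbb EF_j(\widehat A_j)-F_j(A_j)|\le Cm^{-1}.
$$
The factors are independent. We telescope as in the proof of Proposition 3.1 and split each difference into its mean and a martingale difference. This yields
$$
\Big\|\prod_{j\in\mathcal I}F_j(\widehat A_j)-\prod_{j\in\mathcal I}F_j(A_j)\Big\|_2\le C\Big(\sqrt{\frac{\#\mathcal I}m}+\frac{\#\mathcal I}m\Big)\le Cm^{-1/3}.
$$

*The deterministic error.* The second product is the output of the same rule on exact marginals. Consider $2N$ consecutive complete blocks starting at time $u$. Each block $b$ among them contributes
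$$
I+\Delta\big((g_b^{-1}dg_b)_{A(u)}(\dot A(u))-V(u)\big)+O(\Delta^2).
$$
By Lemma 4.1, their product is
$$
I+2N\Delta\,Y(u)+O(\Delta^2)=R(u,u+2N\Delta)+O(\Delta^2).
$$
The steps from $i$ to $k$ split into $O(1/\Delta)$ such groups and at most $2N+1$ further complete or partial blocks. Each of the latter contributes $I+O(\Delta)$, as does $R$ over the same time interval. All the factors are contractions, so the total error is $O(\Delta)$. ∎

## 5 Discussion

With estimated marginals, the reconstruction depends on the time resolution in an essential way. Adding snapshots of a given size eventually destroys the directional information in the correlations. This failure cannot be detected from the fit to the marginals, because rotations of the whitened state preserve every one of them.

The obstruction comes from locality, and not from a lack of information. Suppose that we keep only a regular subgrid with $n'$ steps, where $\sqrt m\le n'\le m$, and couple the retained snapshots directly. For the kernels of Section 2.3, Proposition 3.1 then gives an error $O(m^{-1/2})$. Thinning is thus a simple remedy. Theorem 4.1 says that, in the plane, no local rule can imitate it, while Theorem 4.2 imitates it in higher dimension at a slower rate.

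We do not know whether the rate $m^{-1/3}$ is optimal among local rules for $d\ge3$. The planar lower bound also leaves open the case of rules whose orientation changes with the data. Finally, the dimension is fixed throughout. Remark 3.1 suggests that the threshold becomes $m\asymp d\sqrt n$ for isotropic marginals when $d$ grows, but we have not proved this.

## A Auxiliary results

The first lemma collects standard facts. They follow from Wick's formula, the inequalities of Rosenthal and Bernstein, and the mean of the inverse Wishart distribution.

**Lemma A.1.** *Let $E=m^{-1}\sum_{l=1}^m\xi_l\xi_l^T-I$, with $\xi_l$ i.i.d. $N_d(I)$. Then $\sqrt m\,E$ is centered and has the same covariance as $\Xi$. For $p\ge1$ and $\delta>0$,*
$$
\mathbb E|E|^p\le C_pm^{-p/2},\qquad\mathbb P(|E|>\delta)\le Ce^{-c_\delta m}.
$$
*If $m\ge d+2$, then $\mathbb E[(I+E)^{-1}]=\frac m{m-d-1}I$.*

In the next two statements, the arrays are matrix valued and each row is adapted to a filtration. Convergence of processes is in law in the Skorokhod space on $[0,1]$.

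**Theorem A.1** [3, Thm. 7.1.4]. *Let $(D_{n,j})_j$ be martingale differences with $\mathbb E\max_j|D_{n,j}|\to0$. Suppose that $\sum_{j<\lfloor nt\rfloor}D_{n,j}\otimes D_{n,j}\to c(t)$ in probability for every $t$, where $c$ is continuous and deterministic. Then $\sum_{j<\lfloor nt\rfloor}D_{n,j}$ converges to the continuous centered Gaussian process with independent increments and covariance $c(t)$.*

**Theorem A.2** (linear case of [9, Thm. 5.4]). *Let $\xi_{n,j}=D_{n,j}+\xi'_{n,j}$, where $(D_{n,j})_j$ are martingale differences and*
$$
\sup_n\sum_j\mathbb E\big(|D_{n,j}|^2+|\xi'_{n,j}|\big)<\infty.
$$
*Suppose that $\sum_{j<\lfloor nt\rfloor}\xi_{n,j}$ converges to a continuous process $S$. Then $S$ is a semimartingale, and $\prod_{j<\lfloor nt\rfloor}(I+\xi_{n,j})$ converges to the solution of the Itô equation $dP=P\,dS$, $P_0=I$.*
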